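# EXPONENTIALLY FINE COARSE GRIDS FOR INDEFINITE OBLIQUE DERIVATIVE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bramble, Leyk and Pasciak showed that eliminating a sufficiently fine coarse grid leaves a system with positive definite symmetric part, even under oblique derivative boundary conditions. We determine how fine that grid must be. We treat the Helmholtz operator on a convex polygon, with a large constant tangential coefficient on one side, Dirichlet conditions elsewhere, and uniformly refined elements of fixed degree. The threshold is given, up to algebraic factors, by a single transmission coefficient, provided this coefficient stays bounded. In explicit families with polynomially bounded condition numbers, the threshold is exponentially small, and we compute the exact exponent. The Galerkin method is nevertheless stable on algebraically small meshes. In one of these families, GMRES with any fixed restart length stagnates for suitable data when the coarse grid falls short of that exponent and the fine grid is sufficiently fine. Adding one function to the coarse space restores an algebraic threshold.

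## 1. INTRODUCTION

The coarse-grid reduction of Bramble, Leyk and Pasciak [2] replaces an indefinite finite element system by its Schur complement with respect to a coarse space. By Theorem 3.1 of [2], this complement has a positive definite symmetric part once the coarse mesh size $H$ is below a threshold $H_0$. A distinctive feature of that theorem is that the skew part of the form may have full order, so that oblique derivative conditions are covered (Remarks 4.1 and 4.2 of [2]). The experiments in [2] treat indefiniteness and obliqueness separately. We shall show that when both are present, $H_0$ can be exponentially small, even for constant coefficients on the unit square.

The requirement that $H$ be small also appears in [3, 18] and comes from the duality argument of Schatz [15, 16]. Later work has made such requirements explicit for other two-level methods and boundary conditions. The sufficient conditions in [1, 4, 8, 9] are polynomial in the wavenumber $k$ and the norm of the solution operator. For coarse elements of degree $p$, the condition of [9] is that $(Hk)^{2p}$ times this norm be small, and computations there suggest that it is sharp. For the conical points studied in [5], the singularities leave the usual stability condition unchanged. We know of no earlier lower bound in which the coarse grid must be finer than every power of the condition number.

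Let $\Omega$ be a convex polygon and $\Gamma$ one of its sides. Denote the endpoints of $\Gamma$ by $x_-,x_+$, the angles there by $\omega_-,\omega_+$, and arclength from $x_-$ by $t$. For constants $c,\sigma>0$ we consider

$$-\Delta u-cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega\setminus\Gamma,\qquad \frac{\partial u}{\partial\nu}+\sigma\frac{\partial u}{\partial t}=0\ \text{ on }\Gamma. \tag{1.1}$$

Let $\mathcal S$ consist of the real functions in $H^1(\Omega)$ which vanish on $\partial\Omega\setminus\Gamma$. We write $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle$, $|\cdot|_\Gamma$ for those of $L^2(\Gamma)$. Set

$$D(u,v)=(\nabla u,\nabla v),\quad A_0(u,v)=D(u,v)+\sigma\langle u_t,v\rangle,\quad A(u,v)=A_0(u,v)-c(u,v).$$

The norm on $\mathcal S$ is given by $|v|_1^2=D(v,v)=A_0(v,v)$. We assume that (1.1) is uniquely solvable and put

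$$N=\sigma+c+\|A^{-1}\|_{\mathcal S'\to\mathcal S},\qquad \gamma=\arctan\frac1\sigma,\qquad \kappa=\frac1{\omega_-}+\frac1{\omega_+}.$$

Throughout, $\sigma$ is so large that $\gamma\le\frac18\min\omega_\pm$. In particular, $N>2$.

Fix a triangulation of $\Omega$ and a degree $p\ge1$. For $h=2^{-j}$, let $\mathcal S_h\subset\mathcal S$ be the Lagrange space of degree $p$ after $j$ uniform midpoint refinements. Define

$$Z_H=\{u\in\mathcal S: A(u,\phi)=0\text{ for all }\phi\in\mathcal S_H\}.$$

The reduced system for the pair $(H,h)$ exists and has a positive definite symmetric part exactly when

$$A(u,u)>0\quad\text{for all nonzero }u\in Z_H\cap\mathcal S_h. \tag{1.2}$$

We let $H_0$ be the largest mesh size $H$ for which (1.2) holds for every $h<H$. Since the spaces are nested, all smaller $H$ share this property.

Our main theorem states that $H_0$ equals $\min(1,|a|^{-1/(\kappa\gamma)})$ up to a fixed power of $N$. Here $a$ is a number attached to the continuous problem and assumed to remain bounded. On the unit square there are two consequences. First,

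$$H_0=3^{-(\pi/4+o(1))\sigma}\qquad\text{if }c=2\pi^2-16/\sigma,\quad\sigma\to\infty. \tag{1.3}$$

Second, let $c=k^2$, and let $\sigma$ lie between $k(\log k)^7$ and a fixed power of $k$. As $k\to\infty$ through a set of density one,

$$\log(1/H_0)=\tfrac\pi4\,k\max(0,-\cot k)+o(k). \tag{1.4}$$

In both cases $N$ grows only polynomially. The failure of (1.2) above the threshold does not need widely separated grids: it occurs already for $h=H/2$, as soon as $h$ is algebraically small.

Informally, the boundary condition carries a signal from $x_-$ to $x_+$ through all length scales. A grid of size $H$ leaves an inlet and an outlet at the two unresolved corners. Between them the amplitude is multiplied by about $aH^{\kappa\gamma}$, and positivity is lost when more comes out than went in.

In §2 we describe the corner singularities and prove Galerkin stability for algebraically small $h$. The threshold is determined in §3, where we also give a remedy. Restarted GMRES is treated in §4, and (1.3) and (1.4) are proved in §5. Three technical lemmas are proved in the Appendix.

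The letter $C$ denotes constants depending only on $\Omega$, $\Gamma$, the initial triangulation, $p$, and the bound $a_*$ introduced in §3 where that bound is assumed.

## 2. CORNER SINGULARITIES AND GALERKIN STABILITY

We use the conformal invariance of $A_0$, which is familiar from the theory of Hall plates [17]. Map $\Omega$ conformally, or anticonformally, onto the strip $\Sigma=\{(s,\eta):s\in\mathbb R,\ 0<\eta<1\}$, so that $\Gamma$ becomes $\eta=1$ and $x_\pm$ becomes $s=\pm\infty$. Let $r$ be the distance to $\{x_-,x_+\}$. By the Schwarz–Christoffel formula, near $x_\pm$,

$$s=\pm\omega_\pm^{-1}\log(1/r)+O(1),\qquad |\nabla^j s|+|\nabla^j\eta|\le Cr^{-j}\quad(j=1,2). \tag{2.1}$$

On $\Gamma$, $ds/dt$ is comparable to $1/r$. Away from $x_\pm$, convexity gives $s,\eta\in W^{1,\infty}\cap H^2$.

The space $\mathcal S$ becomes the space of functions in $H^1(\Sigma)$ vanishing at $\eta=0$. In integrals over $\Sigma$ and in the $L^2(\Sigma)$ norm $\|\cdot\|_\Sigma$, gradients refer to $(s,\eta)$. Thus $|v|_1=\|\nabla v\|_\Sigma$. Integration by parts gives

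$$\langle u_t,v\rangle=\int_\Sigma(u_sv_\eta-u_\eta v_s), \tag{2.2}$$

so $A_0$ has norm at most $1+\sigma$. Define

$$\varphi(\eta)=\frac{\sin\gamma\eta}{\gamma},\qquad\psi=e^{-\gamma s}\varphi,\qquad\psi^*=e^{\gamma s}\varphi,\qquad\mathbf n=(-\sin\gamma\eta,\cos\gamma\eta).$$

The function $\psi$ is harmonic and satisfies the boundary conditions of (1.1), and $\psi^*$ does the same with $-\sigma$ in place of $\sigma$. Both are bounded in $L^2(\Omega)$ uniformly in $\sigma$. On the strip, $\nabla\psi=e^{-\gamma s}\mathbf n$. For $v\in\mathcal S$ set

$$Wv(s)=\int_0^1(v_s,v_\eta)\cdot\mathbf n\,d\eta,\qquad\text{so that}\quad\|Wv\|_{L^2(\mathbb R)}\le|v|_1.$$

The following exact identity reduces much of the analysis to one dimension.

**Lemma 2.1.** *For $v\in\mathcal S$ and $g\in H^1(\mathbb R)$,*

$$\gamma A_0(v,g\varphi)=\int_{\mathbb R}Wv\,(\gamma g-g')\,ds.$$

*Proof.* Let $\zeta=\sigma\varphi-\varphi'/\gamma$. Then $\zeta'=\sigma\varphi'+\gamma\varphi$ and $\zeta(1)=0$. By (2.2),

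$$A_0(v,g\varphi)-\int Wv\,(g-g'/\gamma)\,ds=\int_\Sigma(v_s\,g\zeta'-v_\eta\,g'\zeta).$$

For smooth $v$ with bounded support, the right side equals $\int[v_sg\zeta]_{\eta=0}^{\eta=1}ds=0$. The lemma follows by density. ∎

Fix a smooth function $\chi(s)$ with $\chi=0$ for $s\le-1$ and $\chi(-s)=1-\chi(s)$. Then $|\chi\psi|_1\le C\sigma^{1/2}$. Define $T_0,T_0^*:L^2(\Omega)\to\mathcal S$ by

$$A_0(T_0f,v)=(f,v)=A_0(v,T_0^*f)\quad\text{for all }v\in\mathcal S.$$

The next lemma is a corner expansion of the type found in [10, 13], with constants uniform in $\sigma$. It is proved in the Appendix. Distances to subspaces are measured in $|\cdot|_1$.

**Lemma 2.2.** *For $f\in L^2(\Omega)$, each of the functions*

$$T_0f-\gamma(f,\psi^*)\chi\psi,\qquad T_0^*f-\gamma(f,\psi)(1-\chi)\psi^*$$

*lies within distance $Ch^{1/2}\|f\|$ of $\mathcal S_h$.*

Using Lemma 2.1, we introduce the functionals

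$$\begin{aligned}\ell(v)&=\gamma A_0(v,(1-\chi)\psi^*)=\int Wv\,\chi'e^{\gamma s}\,ds,\\ \ell^*(v)&=\gamma A_0(v,\chi\psi)=\int Wv\,(2\gamma\chi-\chi')e^{-\gamma s}\,ds.\end{aligned}$$

Both are bounded by $C|v|_1$, and $\ell$ involves $\nabla v$ only for $|s|\le1$.

Let $P_h^0$ be the Galerkin projection onto $\mathcal S_h$ for the form $A_0$, and let $Z_h^0$ be its kernel. For $y\in Z_h^0$, Lemma 2.2 and the relation $(y,f)=A_0(y,T_0^*f)$ give

$$\|y-\ell(y)\psi\|\le C\sigma h^{1/2}|y|_1, \tag{2.3}$$

$$|A_0(y,T_0f)-\ell^*(y)(f,\psi^*)|\le C\sigma h^{1/2}|y|_1\|f\|. \tag{2.4}$$

Adjoint solutions behave like $r^{\gamma/\omega_-}$ at $x_-$, so the usual duality argument gains only a power $h^{O(1/\sigma)}$. For Galerkin stability this loss can be avoided.

**Theorem 2.1.** *There is a constant $C$ such that, for $h\le N^{-C}$,*

$$|v|_1\le N^C\sup_{\phi\in\mathcal S_h}\frac{A(v,\phi)}{|\phi|_1}\quad\text{for all }v\in\mathcal S_h.$$

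*Proof.* We first show that, for small $h$ and a fixed $\beta\in(0,\frac12]$,

$$|\ell((I-P_h^0)\chi\psi)|\le C\sigma^2h^\beta. \tag{2.5}$$

The argument combines an exponential weight, as used for transport equations in [12], with superapproximation [14].

Let $R\ge4$ and $z=\chi(s-R)\psi$. By (2.1), $\chi\psi-z$ has $H^2$ norm at most $e^{CR}$, so it contributes at most $C\sigma he^{CR}$ to (2.5). Since $\ell(z)=0$, it remains to estimate $\ell(v)$ for $v=P_h^0z$. We have $|z|_1+|v|_1\le C\sigma^{3/2}$.

Choose a smooth $\mu(s)$ with $0\le-\mu'\le\mu$ and $|\mu''|\le C\mu$, equal to $e^{R/4}$ for $s\le1$ and to $1$ for $s\ge R-1$. Since $\int_0^1v^2d\eta\le\int_0^1v_\eta^2\,d\eta$,

$$A_0(v,\mu v)=\int_\Sigma\left(\mu|\nabla v|^2+\mu'vv_s\right)-\frac\sigma2\int_{\eta=1}\mu'v^2\,ds\ge\frac12\int_\Sigma\mu|\nabla v|^2.$$

Let $\phi\in\mathcal S_h$ interpolate $\mu v$. On a triangle $K$, subtracting a value of $\mu$ and using an inverse inequality gives

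$$|\mu v-\phi|_{1,K}\le Ch\left(|\mu|_{2,K}\|v\|_\infty+\|\nabla\mu\|_\infty|v|_{1,K}\right).$$

As $\|v\|_\infty\le Ch^{-1/2}|v|_1$, it follows that $|\mu v-\phi|_1\le h^{1/2}e^{CR}|v|_1$. Moreover, $\mu=1$ on the support of $z$, so

$$A_0(v,\mu v)=A_0(z,v)+A_0(v-z,\mu v-\phi)\le C\sigma^4(1+h^{1/2}e^{CR}).$$

Hence $\ell(v)^2\le C\sigma^4e^{-R/4}(1+h^{1/2}e^{CR})$. The choice $e^{CR}=h^{-1/2}$ proves (2.5).

Now apply (2.3) to $y=(I-P_h^0)T_0f$. With Lemma 2.2 and (2.5), this yields

$$\|(T_0-P_h^0T_0)f\|\le C\sigma^2h^\beta\|f\|.$$

On $L^2(\Omega)$, the operator $(I-cT_0)^{-1}=I+cA^{-1}$ has norm at most $N^C$. By a Neumann series, so does $(I-cP_h^0T_0)^{-1}$ once $h$ is below a suitable negative power of $N$.

Finally, given any $v\in\mathcal S_h$, put $w=v-cP_h^0T_0v$. Then $A_0(w,\phi)=A(v,\phi)$ on $\mathcal S_h$, so $|w|_1$ is at most the supremum in the theorem. Also $|v|_1\le|w|_1+Cc\|v\|\le N^C|w|_1$. ∎

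*Remark 2.1.* For $h\le N^{-C}$, the Galerkin projection $P_h$ for $A$ therefore exists and has norm at most $N^C$. The $H^1$ normal equations of [2, §2] then have condition number at most $N^C$.

## 3. THE THRESHOLD FOR THE COARSE-GRID REDUCTION

Let $V=c(I-cT_0)^{-1}$, an operator on $L^2(\Omega)$ of norm at most $N^C$. We define the transmission coefficient $a$ and the exponent $\Lambda$ by

$$a=1+\gamma(V\psi,\psi^*),\qquad\Lambda=\frac{\log\max(1,|a|)}{\kappa\gamma}. \tag{3.1}$$

The name is explained by Lemma 2.2. The function $\psi+T_0V\psi$ solves the homogeneous problem, with singular part $\psi$ at $x_-$ and $a\psi$ at $x_+$.

**Theorem 3.1.** *Let $a_*\ge1$ and assume that $|a|\le a_*$. There is a constant $C$ for which the following hold.*

(i) *If $H\le N^{-C}e^{-\Lambda}$, then $A(u,u)\ge N^{-C}|u|_1^2$ for all $u\in Z_H$.*

(ii) *If $H\ge N^Ce^{-\Lambda}$, $h<H$ and $h\le N^{-C}$, then $A(u,u)<0$ for some $u\in Z_H\cap\mathcal S_h$.*

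*Consequently, $\log(1/H_0)=\Lambda+O(\log N)$.*

The proof rests on writing $A(u,u)$, up to a small error, as a square plus a multiple of a second square. For $\rho\ge\pi$ put $R_\pm=\rho/\omega_\pm>1$, and let

$$e_0^\rho=e^{-\gamma s}\mathbf 1_{(-R_-,R_+)},\qquad e_1^\rho=e^{-\gamma s}\mathbf 1_{(R_+,\infty)},\qquad X_\rho=\left(e_0^\rho-(a-1)e_1^\rho\right)\mathbf n.$$

With $n_j=\int(e_j^\rho)^2ds$, set

$$d(\rho)=n_0-(a^2-1)n_1=\frac{e^{2\gamma R_-}}{2\gamma}\left(1-a^2e^{-2\kappa\gamma\rho}\right). \tag{3.2}$$

If $\rho\le\Lambda+\pi$, then $e^{\gamma R_\pm}\le C$, and $R_\pm,n_0,n_1$ are at most $C\sigma$.

We shall use the mutually inverse substitutions

$$y=u-cT_0u,\qquad u=y+T_0Vy. \tag{3.3}$$

They satisfy $A(u,\cdot)=A_0(y,\cdot)$, so $u\in Z_H$ if and only if $y\in Z_H^0$. For such a pair, Lemma 2.2 and (2.3) show that

$$\operatorname{dist}\big(u-y-(a-1)\ell(y)\chi\psi,\ \mathcal S_H\big)\le N^CH^{1/2}|y|_1. \tag{3.4}$$

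**Lemma 3.1.** *Assume $|a|\le a_*$, $\pi\le\rho\le\Lambda+\pi$, and $\varepsilon=(He^\rho)^{1/3}\le1$. If $y\in Z_H^0$ and $u$ are related by* (3.3), *then*

$$\Big|\int Wy\,e_0^\rho\,ds-n_0\ell(y)\Big|\le N^C\varepsilon|y|_1, \tag{3.5}$$

$$\Big|A(u,u)-\|\nabla y-\ell(y)X_\rho\|_\Sigma^2-d(\rho)\ell(y)^2\Big|\le N^C\varepsilon|y|_1^2. \tag{3.6}$$

*Proof.* Normalize $|y|_1=1$, abbreviate $\ell=\ell(y)$ and $\ell^*=\ell^*(y)$, and let $\approx$ denote equality up to $N^C\varepsilon$. Suppose that $b$ vanishes outside $[-R_-,R_+]$ and satisfies $|b|+|b'|\le N^C$ inside. We claim that

$$\int Wy\,b\,ds\approx\ell\int be^{-\gamma s}\,ds. \tag{3.7}$$

Continue $b$ linearly to zero over an interval of length $\varepsilon^2$ at each end, and call the result $b_1$. This changes both sides of (3.7) by at most $N^C\varepsilon$. The function

$$b_2=b_1-\Big(\int b_1e^{-\gamma s}ds\Big)\chi'e^{\gamma s}$$

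is orthogonal to $e^{-\gamma s}$. Therefore $\gamma g-g'=b_2$ has a solution supported in $[-R_--1,R_++1]$, and $\|g\|_{W^{2,\infty}}\le N^C\varepsilon^{-2}$. By (2.1), $\|g\varphi\|_{H^2(\Omega)}\le N^C\varepsilon^{-2}e^\rho$. We apply Lemma 2.1 and subtract the coarse interpolant of $g\varphi$ to obtain

$$\Big|\int Wy\,b_2\,ds\Big|=\gamma|A_0(y,g\varphi)|\le N^CHe^\rho\varepsilon^{-2}=N^C\varepsilon.$$

This proves (3.7).

The choice $b=e_0^\rho$ gives (3.5). For $b=(\chi-\chi'/(2\gamma))e^{-\gamma s}-e_1^\rho$ we have $\int be^{-\gamma s}ds=-n_1$, whence

$$\frac{\ell^*}{2\gamma}\approx\int Wy\,e_1^\rho\,ds-n_1\ell.$$

Combining this with (2.3) and (2.4) gives

$$\begin{aligned}A(u,u)&=|y|_1^2+A_0(y,T_0Vy)\approx|y|_1^2+\frac{a-1}\gamma\,\ell\ell^*\\&\approx|y|_1^2+2(a-1)\ell\int Wy\,e_1^\rho\,ds-2(a-1)n_1\ell^2.\end{aligned}$$

On the other hand, by (3.5),

$$\|\nabla y-\ell X_\rho\|_\Sigma^2\approx|y|_1^2-n_0\ell^2+2(a-1)\ell\int Wy\,e_1^\rho\,ds+(a-1)^2n_1\ell^2.$$

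Subtraction yields (3.6). ∎

For the lower bound, the first square in (3.6) must be made small using only one refinement of the coarse grid. The next lemma, proved in the Appendix, supplies the functions needed.

**Lemma 3.2.** *Assume $|a|\le a_*$, and let $L=\log(1/H)$ satisfy $C\le L\le\Lambda$. There exist $y_1,y_2\in Z_H^0$ with $y_1\in\mathcal S_{H/2}$, $y_2-\chi\psi\in\mathcal S_{H/2}$, and*

$$\|\nabla y_1-e_0^L\mathbf n\|_\Sigma+\|\nabla y_2-e_1^L\mathbf n\|_\Sigma\le C.$$

*Proof of Theorem 3.1.* For (i), take $\rho=\Lambda+\pi$. Then $d(\rho)\ge1/C$ by (3.2), and $\|X_\rho\|_\Sigma^2\le C\sigma$. Hence

$$|y|_1^2\le C\sigma\left(\|\nabla y-\ell(y)X_\rho\|_\Sigma^2+d(\rho)\ell(y)^2\right).$$

When $He^\Lambda$ is below a suitable negative power of $N$, the error in (3.6) can be absorbed. Since $|u|_1\le N^C|y|_1$, this proves (i).

For (ii), we first treat $h=H/2$ under the restriction

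$$C_2\log N\le L=\log(1/H)\le\Lambda-C_2\log N. \tag{3.8}$$

Set $\rho=L-C_1\log N$, so that $\varepsilon=N^{-C_1/3}$. The functions of Lemma 3.2 have norm at most $C\sigma^{1/2}$. We fix $C_1$ so that the errors in (3.5) and (3.6) are at most one for all combinations of $y_1,y_2$ with coefficients bounded by $2(a_*+1)$. The constant $C_2$ will be much larger than $C_1$.

Lemma 3.2 and (3.5) give

$$|\ell(y_1)-1|+|\ell(y_2)|\le Cn_0^{-1/2},$$

and $n_0\ge\rho/\pi$ is large when $C_2$ is. We may therefore define

$$\alpha=\frac{\ell(y_1)}{1+(a-1)\ell(y_2)},\qquad y=y_1-(a-1)\alpha y_2.$$

Then $\ell(y)=\alpha$ and $|\alpha-1|\le Cn_0^{-1/2}\le\frac12$. Since $\int(e_j^L-e_j^\rho)^2ds\le C(L-\rho)$,

$$\|\nabla y-\alpha X_\rho\|_\Sigma^2\le C\left(1+(1-\alpha)^2n_0+L-\rho\right)\le CC_1\log N.$$

By (3.2), $d(\rho)\le-\kappa(\Lambda-\rho)\le-\kappa C_2\log N$. For large $C_2$, (3.6) now shows that the function $u\in Z_H$ given by (3.3) satisfies $A(u,u)\le-1$.

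By construction, $y+(a-1)\ell(y)\chi\psi\in\mathcal S_{H/2}$. Thus (3.4) provides $v\in\mathcal S_{H/2}$ with $|u-v|_1\le N^CH^{1/2}$. The function $\tilde u=(I-P_H)v$ belongs to $Z_H\cap\mathcal S_{H/2}$, and by Remark 2.1,

$$|u-\tilde u|_1=|(I-P_H)(u-v)|_1\le N^CH^{1/2}.$$

The exponents here do not depend on $C_2$. Increasing $C_2$ once more gives $A(\tilde u,\tilde u)<0$.

In general, let $H'$ be the largest mesh size not exceeding $\min(H,N^{-C_2})$. If the constant in (ii) is at least $2C_2+2$, then $H'$ satisfies (3.8) and $h\le H'/2$. The inclusion $Z_{H'}\cap\mathcal S_{H'/2}\subset Z_H\cap\mathcal S_h$ finishes the proof. ∎

The obstruction comes from a single singular function, and it can be removed by one solve of a coercive problem on the fine grid. No bound on $a$ is needed for this.

**Theorem 3.2.** *Let $z_h\in\mathcal S_h$ solve $A_0(z_h,\phi)=(1,\phi)$ for all $\phi\in\mathcal S_h$. There is a constant $C$ such that, if $h<H\le N^{-C}$, then*

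$$A(u,u)\ge N^{-C}|u|_1^2$$

*for every $u\in Z_H\cap\mathcal S_h$ with $A(u,z_h)=0$.*

*Proof.* Put $y=u-cP_h^0T_0u$. Then $A_0(y,\cdot)=A(u,\cdot)$ on $\mathcal S_h$, and $|u|_1\le N^C|y|_1$ by Theorem 2.1. Let $f=u-(u,\psi^*)/(1,\psi^*)$. Since $(1,\psi^*)\ge1/C$, we have $\|f\|\le C\|u\|$. As $z_h=P_h^0T_01$, every $\phi\in\mathcal S_H$ satisfies

$$A(u,u)=|y|_1^2+cA_0(y,P_h^0T_0u)=|y|_1^2+cA_0\big(y,P_h^0(T_0f-\phi)\big).$$

Because $(f,\psi^*)=0$, Lemma 2.2 gives a $\phi$ for which the last term has modulus at most $N^CH^{1/2}|y|_1^2$. The theorem follows. ∎

## 4. STAGNATION OF RESTARTED GMRES

Algorithm 3.2 and Remark 3.4 of [2] propose restarted GMRES for the reduced system. Under (1.2) it converges for every restart length $m$ [6]. We now show that above the threshold the iteration itself can fail, even when the preconditioning form is exactly $D$.

Let $Y$ be the $D$-orthogonal complement of $\mathcal S_H$ in $\mathcal S$, and let $Q$ be the orthogonal projection onto $Y$. Define $\mathcal K:Y\to Y$ by

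$$D(\mathcal Kv,w)=A((I-P_H)v,w)\quad\text{for all }w\in Y,$$

and let $\mathcal K_h$ be its compression to $Y_h=Y\cap\mathcal S_h$. By (3.13) of [2], $Q$ identifies the preconditioned reduced operator of that paper isometrically with $\mathcal K_h$. A cycle of GMRES($m$) leaves a residual $r_0$ unchanged precisely when (cf. [19])

$$D(\mathcal K_h^jr_0,r_0)=0,\qquad j=1,\dots,m. \tag{4.1}$$

All later cycles then do the same. Every $r_0\in Y_h$ is the initial residual for a zero initial guess and the load $f\in\mathcal S_h$ defined by $(f,\phi)=D(r_0,\phi)$.

**Theorem 4.1.** *Fix $m\ge1$ and $\delta\in(0,1)$. Consider a sequence of problems* (1.1) *with $\sigma\to\infty$ and $a\to a_\infty$, where $1<|a_\infty|<\infty$. Suppose that*

$$e^{-(1-\delta)\Lambda}\le H\le N^{-C}$$

*with a sufficiently large constant $C$. For all but finitely many of these problems, and for all sufficiently small $h$ (depending on the problem and on $H$), there is a nonzero $r_0\in Y_h$ satisfying* (4.1).

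We begin with a one-dimensional model. Let $\theta^2>1$, and let $\mu(x)$ equal $1$ for $x<0$ and $\theta^2$ for $x>0$. With $\partial=d/dx$, put

$$F_j(w)=\int_{\mathbb R}\mu\,w\,(1+\partial)^jw\,dx.$$

We shall repeatedly use the fact that a zero of a quadratic map $\mathbb R^m\to\mathbb R^m$ with invertible Jacobian persists, with invertible Jacobian, under small changes of the coefficients.

**Lemma 4.1.** *For each $m$ there exist $w,w_1,\dots,w_m\in C_c^\infty(\mathbb R)$, with $w(0)\ne0$, such that the map $\xi\mapsto\big(F_j(w+\sum\xi_iw_i)\big)_{j\le m}$ vanishes at $\xi=0$ and has an invertible Jacobian there.*

*Proof.* We have $F_1(w)=\int\mu w^2-\frac12(\theta^2-1)w(0)^2$. This vanishes for a suitable dilation of any $w$ with $w(0)\neq0$. For $m=1$ it then suffices to take $w_1$ supported away from the origin with $\int\mu ww_1\ne0$.

Let $m\ge2$, and let $w_\xi=w+\sum_{i<m}\xi_iw_i$ be the family found for $m-1$. Choose $z\in C_c^\infty$ equal to $x^{m-1}/(m-1)!$ near zero, and set $z_\epsilon(x)=\epsilon^{m-1}z(x/\epsilon)$. As $\epsilon\to0$, we have $z_\epsilon\to0$ in $H^{m-1}$ and $\int\mu z_\epsilon z_\epsilon^{(m)}\to0$. One integration by parts shows that

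$$\int\mu\,v\,z_\epsilon^{(m)}dx\to(1-\theta^2)v(0)\quad\text{for }v\in C_c^\infty.$$

Hence the quadratic map $(\xi,\xi_m)\mapsto\big(F_j(w_\xi+\xi_mz_\epsilon)\big)_{j\le m}$ converges coefficientwise to

$$\big(F_1(w_\xi),\dots,F_{m-1}(w_\xi),\ F_m(w_\xi)+\xi_m(1-\theta^2)w_\xi(0)\big).$$

The limit has a zero with $\xi=0$, at which its Jacobian is block triangular and invertible. This zero persists for small $\epsilon$, and the corresponding function is still nonzero at the origin. ∎

*Proof of Theorem 4.1.* It suffices to argue along subsequences on which $\gamma\omega_\pm^{-1}\log(1/H)$ converges, say to $b_\pm$. Then $\theta=a_\infty e^{-b_--b_+}$ satisfies $|\theta|\ge|a_\infty|^\delta>1$. Let $U=\mathbb R\setminus[-b_-,b_+]$.

Define $S$ by $A_0(Sg,\cdot)=D(g,\cdot)$, so that $|Sg|_1\le|g|_1$. For $g\in Y$, the function $y=Sg$ lies in $Z_H^0$. With $u$ as in (3.3), put $Gg=Qu$. Then $(I-P_H)Qu=u$, and hence $\mathcal KGg=g$. By (3.4),

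$$Gg=Q\Big[Sg+(a-1)\,\gamma D\big(g,(1-\chi)\psi^*\big)\chi\psi\Big]+o(1)|g|_1. \tag{4.2}$$

Say that a sequence $v\in\mathcal S$ has *profile* $w\in L^2(\mathbb R)$ if

$$\big\|\nabla v-\big(0,\sqrt\gamma\,w(\gamma s)\big)\big\|_\Sigma\to0.$$

The $D$-inner products of such sequences converge to the $L^2$ inner products of their profiles. For $w\in C_c^\infty$, the sequence $Jw=\sqrt\gamma\,w(\gamma s)\eta$ has profile $w$. By a diagonal argument, every $L^2$ function is a profile. We need three facts.

(a) *If $g$ has profile $f$, then $Sg$ has profile $(1+\partial)^{-1}f$.* Indeed, for $w\in C_c^\infty$,

$$A_0(Jw,v)=D(Jw,v)+\sigma\gamma\int_\Sigma\sqrt\gamma\,w'(\gamma s)v_\eta=D(J(w+w'),v)+o(1)|v|_1.$$

The claim follows because $S$ is a contraction and the functions $w+w'$ are dense in $L^2$.

(b) *The sequences $\sqrt\gamma\,\chi\psi$ and $\sqrt\gamma\,(1-\chi)\psi^*$ have profiles $e^{-x}\mathbf 1_{x>0}$ and $e^x\mathbf 1_{x<0}$.* This is seen by differentiating.

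(c) *The projection $Q$ multiplies profiles by $\mathbf 1_U$.* If $w\in C_c^\infty(-b_-,b_+)$, then (2.1) gives $H\|Jw\|_{H^2}\to0$, so $QJw\to0$. If $w\in C_c^\infty(U)$, then $Jw$ is supported where $r=o(H)$. Since $\|\nabla\phi\|_\infty\le CH^{-1}|\phi|_1$ on $\mathcal S_H$, we get $(I-Q)Jw\to0$. The general case follows by density.

Now let $g\in Y$ have profile $f$, which necessarily vanishes off $U$. By (4.2), the profile of $Gg$ is

$$\mathbf 1_U\Big[(1+\partial)^{-1}f+(a_\infty-1)e^{-x}\mathbf 1_{x>0}\int_{-\infty}^0e^{x'}f(x')\,dx'\Big].$$

This is the unique $v\in H^1(U)$ with $v+v'=f$ and $v(b_+)=\theta v(-b_-)$.

For $w\in C_c^\infty(\mathbb R)$, let $\tilde w(x)$ equal $w(x+b_-)$ for $x<-b_-$, equal $\theta w(x-b_+)$ for $x>b_+$, and vanish in between. Choose $g\in Y$ with profile $((1+\partial)^mw)^\sim$, and set $v[w]=G^mg$. By the preceding paragraph, $\mathcal K^jv[w]=G^{m-j}g$ has profile $((1+\partial)^jw)^\sim$ for $0\le j\le m$.

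Apply this to the functions of Lemma 4.1, and put $v_\xi=v[w]+\sum\xi_iv[w_i]$. The quadratic map $\xi\mapsto(D(\mathcal K^jv_\xi,v_\xi))_{j\le m}$ converges coefficientwise to the map of that lemma. It therefore eventually has a zero near $\xi=0$ with invertible Jacobian, and $v_\xi\ne0$ there.

Finally, fix one such problem, and let $Q_h$ be the $D$-orthogonal projection onto $Y_h$. As $h\to0$, $\mathcal K_h^jQ_h\to\mathcal K^j$ strongly on $Y$. The zero persists once more, and $r_0=Q_hv_\xi$ satisfies (4.1). ∎

*Remark 4.1.* The theorem concerns particular right-hand sides and a fixed restart length. It makes no assertion about typical data or about unrestarted GMRES.

## 5. APPLICATIONS

We evaluate $a$ by comparison with the Dirichlet problem. Let $T_D$ be the inverse of the Dirichlet Laplacian $-\Delta$. By convexity it maps $L^2(\Omega)$ boundedly into $H^2(\Omega)$ [10]. Put $E^*f=-\partial_\nu T_Df|_\Gamma$, and let $E:L^2(\Gamma)\to L^2(\Omega)$ be the adjoint of this map. Let $\mathcal Vq(t)=\int_0^tq$. The following lemma is proved in the Appendix.

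**Lemma 5.1.** *There is an operator $\mathcal G$ on $L^2(\Gamma)$ with*

$$T_0=T_D+E\mathcal GE^*,\qquad\|\mathcal G-\gamma\mathcal V\|\le C\gamma^2.$$

*Moreover, $\psi$ and $\psi^*$ are the images under $E$ of their traces, and $|\psi-1|_\Gamma+|\psi^*-1|_\Gamma\le C\gamma$.*

Suppose that $c$ is not a Dirichlet eigenvalue. Set $V_D=c(I-cT_D)^{-1}$ and $M=E^*V_DE$. If $I-\mathcal GM$ is invertible, then (1.1) is uniquely solvable, and the Woodbury formula gives

$$V=V_D+V_DE(I-\mathcal GM)^{-1}\mathcal GE^*V_D,\qquad a=1+\gamma\big\langle M(I-\mathcal GM)^{-1}\psi,\psi^*\big\rangle. \tag{5.1}$$

By (3.3), $\|A^{-1}\|\le1+C\|V\|$.

The first application has bounded $c$ and is available on every convex polygon. Let $\lambda_1$ be the first Dirichlet eigenvalue and $\phi_1>0$ the normalized eigenfunction. Put $q=-\partial_\nu\phi_1|_\Gamma$ and $\Phi=\int_\Gamma q$, which is positive by Hopf's lemma.

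**Theorem 5.1.** *Fix $\tau>0$, $\tau\ne1$, and let $c=\lambda_1-\tau\Phi^2/(2\sigma)$. For large $\sigma$, problem* (1.1) *is uniquely solvable and $N\le\sigma^C$. As $\sigma\to\infty$,*

$$a\to\frac{\tau+1}{\tau-1},\qquad\log\frac1{H_0}=(1+o(1))\,\frac\sigma\kappa\log\left|\frac{\tau+1}{\tau-1}\right|.$$

*Proof.* The eigenvalue of $V_D$ on $\phi_1$ is $c\lambda_1/(\lambda_1-c)$, and the others remain bounded. Since $E^*\phi_1=q/\lambda_1$,

$$\gamma M\to M_\infty=\frac{2}{\tau\Phi^2}\langle\cdot,q\rangle q,\qquad\mathcal GM\to\mathcal VM_\infty$$

in norm. As $\langle\mathcal Vq,q\rangle=\Phi^2/2$, the rank one operator $\mathcal VM_\infty$ has trace $1/\tau\neq1$. Thus $I-\mathcal VM_\infty$ is invertible, and $g=(I-\mathcal VM_\infty)^{-1}1$ satisfies $\langle g,q\rangle=\Phi\tau/(\tau-1)$. By (5.1), $N\le\sigma^C$ and

$$a\to1+\langle M_\infty g,1\rangle=1+\frac2{\tau-1}.$$

Theorem 3.1 gives the formula for $H_0$. ∎

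*Remark 5.1.* On the unit square, $\lambda_1=2\pi^2$, $\Phi=4$ and $\kappa=4/\pi$, so $\tau=2$ gives (1.3). Theorem 4.1 applies to every family in Theorem 5.1. Hence no fixed restart length improves the exponent, if convergence is required for all data and all fine grids.

The second application shows that $c$ need not be tuned to an eigenvalue.

**Theorem 5.2.** *Let $\Omega$ be the unit square. There is a set $\mathcal F\subset(0,\infty)$ of Lebesgue density one at infinity with the following property. Fix $P>1$, and let $c=k^2$ and $k(\log k)^7\le\sigma\le k^P$. For large $k\in\mathcal F$, problem* (1.1) *is uniquely solvable and $N\le k^{CP}$. Uniformly in $\sigma$, as $k\to\infty$ in $\mathcal F$,*

$$\log(1/H_0)=\tfrac\pi4\,k\max(0,-\cot k)+o(k).$$

*Proof.* Let $k_n=(k^2-n^2\pi^2)^{1/2}$ and $B=k(\log k)^3$. We define $\mathcal F$ by the conditions $k\geq3$,

$$|\sin k|\ge\frac1{\log k},\qquad\Xi(k):=\sum_{1\le n<k/\pi}\frac{|k_n\cot k_n|}{n}\le B. \tag{5.2}$$

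To find its density, restrict $k$ to $[\bar k,2\bar k]$. Since $dk/dk_n\le1$, the set where $n\pi<k$ and $|\cot k_n|>y$ has measure at most $C\bar k/y$. After discarding a set of measure $C$, we may therefore assume $|\cot k_n|\le\bar k^2$ for all $n<k/\pi$. On the remaining set, each $|\cot k_n|$ has integral at most $C\bar k\log\bar k$, so $\Xi$ has integral at most $C\bar k^2(\log\bar k)^2$. By Markov's inequality, the second condition in (5.2) fails on a set of measure at most $C\bar k/\log\bar k$. The same bound holds for the first condition. Thus $\mathcal F$ has density one.

Let $k\in\mathcal F$ be large. The Dirichlet eigenvalues are $\pi^2(n^2+j^2)$ with $n,j\geq1$, so (5.2) keeps $k^2$ at distance at least $k^{-C}$ from them. Hence $\|V_D\|\le k^C$.

For smooth data $g$ vanishing at $x_\pm$, $Eg$ is the harmonic extension of $g$, and $(I-cT_D)^{-1}Eg$ is its Helmholtz extension. Thus $M$ is the difference of the two Dirichlet-to-Neumann maps. Separation of variables gives

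$$M\sin n\pi t=m_n\sin n\pi t,\qquad m_n=n\pi\coth n\pi-k_n\cot k_n.$$

For $n\pi<k$ we have $|m_n|\le|k_n\cot k_n|+k+1$. For $n\pi\ge k$ we have $|m_n|\le k$, because $x\coth x$ is Lipschitz with constant one. Consequently,

$$\|M\|\le CkB,\qquad\|\mathcal VM\|+|M1|_\Gamma\le C\Big(\sum_n\frac{m_n^2}{n^2}\Big)^{1/2}\le CB.$$

Since $\gamma k\le1$, Lemma 5.1 gives $\|\mathcal GM\|\le C\gamma B\to0$ and $|M\psi^*|_\Gamma\le CB$. By (5.1) and the symmetry of $M$, we obtain $N\le k^{CP}$ and

$$\frac{a-1}{\gamma}=\langle M1,1\rangle+O(\gamma B^2)=\sum_{n\text{ odd}}\frac{8m_n}{n^2\pi^2}+O\Big(\frac k{\log k}\Big).$$

The terms with $n>k^{1/4}$ contribute $O(k^{-1/4}B)$. For $n\le k^{1/4}$ we have $|k_n-k|\le Ck^{-1/2}$, so (5.2) gives $m_n=-k\cot k+O(k^{1/2}\log^2k)$. The weights $8/(n\pi)^2$ of these terms sum to $1+O(k^{-1/4})$. Therefore

$$a-1=\gamma\,(-k\cot k+o(k)).$$

In particular $a\to1$ and $(a-1)^2/\gamma=o(k)$, so $\gamma^{-1}\log a=-k\cot k+o(k)$. Theorem 3.1 with $\kappa=4/\pi$ completes the proof. ∎

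## 6. APPENDIX

We prove Lemmas 2.2 and 5.1 together, and then Lemma 3.2. Besides standard interpolation estimates, we use the following result (see [11]). On a bounded Lipschitz domain, the harmonic function with boundary values $g\in H^1(\partial\Omega)$ has $H^{3/2}(\Omega)$ norm at most $C\|g\|_{H^1(\partial\Omega)}$.

*Proof of Lemmas 2.2 and 5.1.* Let $q=E^*f$, so that $|q|_\Gamma\le C\|f\|$. By Green's formula, $w=T_0f-T_Df$ satisfies $A_0(w,v)=\langle q,v\rangle$ for all $v\in\mathcal S$. For any $q\in L^2(\Gamma)$, define $\mathcal Gq$ as the trace of the solution of this problem.

The functions $w,\psi,\psi^*$ are harmonic, vanish on $\partial\Omega\setminus\overline\Gamma$, and belong to $W^{1,3/2}(\Omega)$ by (2.1). Green's formula against functions in $H^2\cap H_0^1$ shows that each is the image under $E$ of its trace. This gives the formula for $T_0$, and also $\langle E^*f,\psi^*\rangle=(f,\psi^*)$. On $\Gamma$,

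$$|\psi-1|+|\psi^*-1|\le C\gamma(1+|\log r|)r^{-1/8},$$

which proves the last assertion of Lemma 5.1.

We now work on the strip. Put $\tilde q=q\,dt/ds$ and

$$\|g\|_*^2=\int g^2\,(e^{\omega_+s}+e^{-\omega_-s})\,ds.$$

The weight is comparable to $ds/dt$. Hence $\|\tilde q\|_*\le C|q|_\Gamma$, and $\|g\|_*+\|g'\|_*$ controls the norm of $g$ in $H_0^1(\Gamma)$. Under the transform $g\mapsto\int e^{-zs}g\,ds$, the map $\tilde q\mapsto\mathcal Gq$ is multiplication, on the imaginary axis, by

$$\frac1{z\cot z+\sigma z}=\frac{\sin\gamma\,\sin z}{z\sin(z+\gamma)}=\frac{\gamma_1}{z+\gamma}+\varrho(z),\qquad\gamma_1=\frac{\sin^2\gamma}\gamma.$$

The function $\varrho$ is analytic for $|\operatorname{Re}z|\le\pi/2$. In that strip, for $|z|\ge1$,

$$\frac{\sin z}{\sin(z+\gamma)}=\cos\gamma-\sin\gamma\cot(z+\gamma)=1+O(\gamma).$$

Together with the maximum principle on the unit disk, this gives $|\varrho(z)|\le C\gamma^2/(1+|z|)$ throughout the strip.

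Write $\mathcal Gq=g_1+g_2$, where $g_1$ comes from the pole and $g_2$ from $\varrho$. Plancherel's theorem on the lines $\operatorname{Re}z=-\omega_+/2$ and $\operatorname{Re}z=\omega_-/2$ gives

$$\|g_2\|_*+\|g_2'\|_*\le C\gamma^2|q|_\Gamma.$$

The other part is

$$g_1=\gamma_1\int_{-\infty}^se^{\gamma(s'-s)}\tilde q(s')\,ds'=\gamma\psi\,\mathcal V(\psi^*q).$$

By the bounds on $\psi-1$ and $\psi^*-1$, it differs from $\gamma\mathcal Vq$ by at most $C\gamma^2|q|_\Gamma$ in $L^2(\Gamma)$. This proves Lemma 5.1.

Next, on $\Gamma$,

$$g_3:=g_1-\gamma\langle q,\psi^*\rangle\chi\psi=\gamma_1(1-\chi)\int_{-\infty}^se^{\gamma(s'-s)}\tilde q\,ds'-\gamma_1\chi\int_s^\infty e^{\gamma(s'-s)}\tilde q\,ds'.$$

We apply Young's inequality with weight $e^{-\omega_-s/2}$ to the first term and with weight $e^{\omega_+s/2}$ to the second. Since $\gamma\le\omega_+/8$, this gives $\|g_3\|_*\le C|q|_\Gamma$. The equation

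$$g_3'+\gamma g_3=\gamma_1\tilde q-\gamma\langle q,\psi^*\rangle\chi'\psi$$

gives the same bound for $g_3'$.

Thus $T_0f-\gamma(f,\psi^*)\chi\psi$ has boundary values bounded by $C\|f\|$ in $H^1(\partial\Omega)$. Its Laplacian is bounded by $C\|f\|$ in $L^2(\Omega)$, because $\Delta(\chi\psi)$ is uniformly bounded. It therefore has $H^{3/2}$ norm at most $C\|f\|$, and interpolation in $\mathcal S_h$ proves the first assertion of Lemma 2.2. The second follows by interchanging $x_-$ and $x_+$. ∎

*Proof of Lemma 3.2.* We correct an interpolant so that it preserves edge moments, in the manner of Fortin [7]. This cancels the term containing $\sigma$ exactly.

Let $v$ be $\psi$ or $\chi\psi$. Since $L\le\Lambda$, we have $H^{-\gamma/\omega_-}\le a_*$. So (2.1) gives, near $x_\pm$,

$$|\nabla^jv|\le Cr^{-j}\max\big(1,(H/r)^{1/8}\big),\qquad j=0,1,2. \tag{6.1}$$

Let $Iv$ be the piecewise linear coarse interpolant, with the value zero at $x_\pm$. For a coarse edge $e\subset\overline\Gamma$, let $K_e$ be its triangle, and let $\beta_e$ be the piecewise linear hat function of the refined mesh at the midpoint of $e$. This function is supported in $K_e$. There is a unique polynomial $q_e(t)$ of degree less than $p$ such that $v-Iv-\beta_eq_e$ is orthogonal on $e$ to all such polynomials. By scaling,

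$$|\beta_eq_e|_1\le CH^{-1}\int_e|v-Iv|\,dt.$$

Then $\Pi v=Iv+\sum_e\beta_eq_e$ belongs to $\mathcal S_{H/2}$, and

$$\langle v-\Pi v,\phi_t\rangle=0\quad\text{for all }\phi\in\mathcal S_H. \tag{6.2}$$

Let $\Omega_c$ be the union of the boundedly many coarse triangles touching $x_\pm$. On any other triangle $K$ we have $|v-\Pi v|_{1,K}\le CH|v|_{2,K}$. From (6.1) we obtain

$$|v-\Pi v|_{1,\Omega\setminus\Omega_c}+|\Pi v|_{1,\Omega_c}\le C,\qquad\|\nabla v\|_{L^1(\Omega_c)}\le CH. \tag{6.3}$$

The sets $\Omega\setminus\Omega_c$ and $\Omega_L=\{-L/\omega_-<s<L/\omega_+\}$ differ only where $H/C\le r\le CH$, and there $v$ has bounded energy. Hence

$$\|\nabla\Pi v-\mathbf 1_{\Omega_L}\nabla v\|_\Sigma\le C. \tag{6.4}$$

For $\phi\in\mathcal S_H$, the expression $A_0(v,\phi)=\int_\Omega\nabla v\cdot\nabla\phi-\sigma\langle v,\phi_t\rangle$ is meaningful also for $v=\psi$. In that case it vanishes by Green's formula, since the contributions from small arcs around $x_\pm$ are $O(r^{7/8})$. By (6.2), (6.3) and the inverse inequality,

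$$|A_0(v-\Pi v,\phi)|=\Big|\int_\Omega\nabla(v-\Pi v)\cdot\nabla\phi\Big|\le C|\phi|_1.$$

Since $A_0(\phi,\phi)=|\phi|_1^2$, it follows that

$$|P_H^0\Pi\psi|_1+|P_H^0(\chi\psi-\Pi(\chi\psi))|_1\le C.$$

In view of (6.4), the functions

$$y_1=(I-P_H^0)\Pi\psi,\qquad y_2=(I-P_H^0)\big(\chi\psi-\Pi(\chi\psi)\big)$$

have the required properties. ∎

## BIBLIOGRAPHY

1. N. Bootland, V. Dolean, I. G. Graham, C. Ma, and R. Scheichl, *Overlapping Schwarz methods with GenEO coarse spaces for indefinite and non-self-adjoint problems*, arXiv:2110.13537.
2. J. H. Bramble, Z. Leyk, and J. E. Pasciak, *Iterative schemes for nonsymmetric and indefinite elliptic boundary value problems*, Math. Comp. **60** (1993), 1–22.
3. X.-C. Cai and O. Widlund, *Domain decomposition algorithms for indefinite elliptic problems*, SIAM J. Sci. Statist. Comput. **13** (1992), 243–258.
4. T. Chaumont-Frelet, V. Dolean, M. Fry, I. G. Graham, and M. Langer, *Spectral coarse spaces based on indefinite operators: the $H_k$-GenEO method*, arXiv:2605.31552.
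5. T. Chaumont-Frelet and S. Nicaise, *An analysis of high-frequency Helmholtz problems in domains with conical points and their finite element discretisation*, Comput. Methods Appl. Math. **23** (2023), 899–916.
6. S. C. Eisenstat, H. C. Elman, and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal. **20** (1983), 345–357.
7. M. Fortin, *An analysis of the convergence of mixed finite element methods*, RAIRO Anal. Numér. **11** (1977), 341–354.
8. J. Galkowski and E. A. Spence, *Convergence theory for two-level hybrid Schwarz preconditioners for high-frequency Helmholtz problems*, arXiv:2501.11060.
9. J. Galkowski, E. A. Spence, and P.-H. Tournier, *Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation*, arXiv:2610.11774.
10. P. Grisvard, *Elliptic problems in nonsmooth domains*, Pitman, Boston, 1985.
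11. D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal. **130** (1995), 161–219.
12. C. Johnson, U. Nävert, and J. Pitkäranta, *Finite element methods for linear hyperbolic problems*, Comput. Methods Appl. Mech. Engrg. **45** (1984), 285–312.
13. V. A. Kondrat'ev, *Boundary problems for elliptic equations in domains with conical or angular points*, Trans. Moscow Math. Soc. **16** (1967), 227–313.
14. J. A. Nitsche and A. H. Schatz, *Interior estimates for Ritz-Galerkin methods*, Math. Comp. **28** (1974), 937–958.
15. A. H. Schatz, *An observation concerning Ritz-Galerkin methods with indefinite bilinear forms*, Math. Comp. **28** (1974), 959–962.
16. A. H. Schatz and J. Wang, *Some new error estimates for Ritz-Galerkin methods with minimal regularity assumptions*, Math. Comp. **65** (1996), 19–27.
17. R. F. Wick, *Solution of the field problem of the germanium gyrator*, J. Appl. Phys. **25** (1954), 741–756.
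18. J. Xu, *A new class of iterative methods for nonselfadjoint or indefinite problems*, SIAM J. Numer. Anal. **29** (1992), 303–319.
19. I. Zavorin, D. P. O'Leary, and H. Elman, *Complete stagnation of GMRES*, Linear Algebra Appl. **367** (2003), 165–183.
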